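# Removing false convergence from a line-search barrier method by reformulating the problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wächter and Biegler showed that a barrier method which satisfies the linearized equality constraints, and keeps its slack variables positive by shortening the steps, may stall at infeasible points that are not stationary for the constraint violation. We ask whether this can be cured by introducing the slack variables differently. For a problem with $m$ inequality constraints, we give a reformulation in which the residual is multiplied by a variable orthogonal matrix. It has only equalities and bounds, uses $m^2$ further variables, and preserves linear independence, strict complementarity and second-order sufficiency. We apply to it a line-search method from the class of Wächter and Biegler, with a fixed barrier parameter and safeguarded multipliers and Hessian approximations. If the original variables converge, their limit is a stationary point of the barrier function, a feasible point with dependent active gradients, or a stationary point of the Euclidean constraint violation.

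Conversely, for $m\ge2$, the failure occurs for every exact reformulation with equalities and bounds whose auxiliary variables are determined, in a nondegenerate way, by the constraint values. More generally, under regularity and compactness assumptions, a reformulation that relaxes the constraints to first order can exclude nonstationary jamming points only if its auxiliary variables keep at least $m-1$ degrees of freedom. This bound is attained when nonlinear inequalities are allowed.

**Key words.** Nonlinear programming, interior method, line search, infeasibility, reformulation.

**AMS subject classifications.** 65K05, 90C26, 90C30, 90C51.

## 1. Introduction

This paper concerns barrier methods for the problem

$$
(P)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0,
$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. A point with $c(x)>0$ is seldom available, so the method is usually applied to the slack variable reformulation

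$$
(P_{sl})\qquad \underset{x,\,s}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)-s=0,\quad s\ge0 .
$$

Wächter and Biegler [WB00] gave instances of $(P_{sl})$ on which a whole class of line-search methods fails to approach feasibility. This happens even when the constraint violation

$$
\theta(x)=\tfrac12\|c^-(x)\|^2,\qquad c^-=\max\{-c,0\},
$$

has no stationary point outside the feasible set. We use *false convergence* to mean convergence of $x$ to an infeasible point that is not stationary for $\theta$.

Sporre and Forsgren [SF02] compared $(P_{sl})$ with the shift reformulation, whose constraints are $c(x)+s\ge0$ and $s=0$. They observed the failure for both, and related it to multiplier directions that diverge along a linear dependence among the active gradients. Their comparison raises a question. *Is false convergence a property of these two reformulations, or does it occur for every reformulation?*

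The question is of interest only for reformulations that keep the regularity of $(P)$. The single equation $\|c(x)-s\|^2=0$, for example, has a vanishing gradient at every feasible point. Our answer is based on the *rotated slack reformulation*

$$
(P_{rs})\qquad
\begin{array}{ll}
\underset{x,\,s,\,V}{\text{minimize}} & f(x)+\tfrac12\|V-I\|_F^2\\[2pt]
\text{subject to} & U(V)\,(c(x)-s)=0,\quad V^TV-I=0,\quad s\ge0 .
\end{array}
$$

Here $V$ is a nonsingular $m\times m$ matrix, and $U(V)=V(V^TV)^{-1/2}$ is its orthogonal polar factor. At feasible points the rotation has no effect. At infeasible points it absorbs every first-order change of $c(x)-s$ except the change in length. A dependence among the active gradients can therefore only have the direction of $c(x)-s$.

Section 2 states a conventional safeguarded line-search method for a fixed barrier parameter and reviews related work. Section 3 describes its limit points on a general problem. In Section 4 we prove that on $(P_{rs})$ the method cannot converge falsely, with no assumption on its search directions or on the auxiliary variables. In Section 5 we show that, for $m\ge2$ and under regularity assumptions stated there, auxiliary variables that are not determined by $x$ are unavoidable. We also give a sharp lower bound on their degrees of freedom.

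### 1.1. Notation

We write $g$ for $\nabla f$ and $J$ for the Jacobian of $c$. An *infeasible stationary point* is a point with $c^-\ne0$ and $J^Tc^-=0$. Vector norms are Euclidean, and matrix variables are treated as vectors with the Frobenius norm. The matrices $S$ and $\Lambda$ are diagonal with diagonals $s$ and $\lambda$. The vector of ones is $e$, and $e_i$ is the $i$th unit vector. Arguments and the iteration index $(k)$ are often omitted. The letters $C$ and $\kappa$ denote positive constants that are independent of $k$ and may change from line to line.

## 2. Background

### 2.1. Class of methods considered

All reformulations in this paper have the form

$$
\underset{w}{\text{minimize}}\ \ F(w)\quad\text{subject to}\quad h(w)=0,\quad q(w)\ge0. \tag{2.1}
$$

Let $A$ be the Jacobian of $h$, and consider a point with $q(w)\ge0$, where $h(w)$ need not vanish. The point is *regular* if the rows of $A$ and the gradients of the active inequalities are linearly independent. It is a *jamming point* if there are $y$ and $\zeta$ such that

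$$
A^Ty+q'(w)^T\zeta=0,\qquad \zeta\ge0,\qquad \zeta^Tq=0,\qquad y^Th<0. \tag{2.2}
$$

By Farkas' lemma, (2.2) means that no solution of $Ad=-h$ respects the linearized active inequalities.

Problem (2.1) is in *standard form* if $q(w)=s$ is a subvector of $w$. The part of a direction $d$ that corresponds to $s$ is denoted by $\Delta s$, and similarly for other variables. The methods studied in [WB00] generate sequences such that

$$
w^{(k+1)}=w^{(k)}+\alpha^{(k)}d^{(k)},\quad A^{(k)}d^{(k)}=-h^{(k)},\quad \alpha^{(k)}\in(0,1],\quad s^{(k)}>0. \tag{2.3}
$$

Our positive results concern the following member of this class. Fix $\mu>0$, and define

$$
b(w)=F(w)-\mu\sum_i\ln s_i,\qquad \phi_\nu(w)=b(w)+\nu\|h(w)\|.
$$

Given multiplier estimates $\lambda>0$, let $D$ be the diagonal matrix that equals $S^{-1}\Lambda$ in the $s$ block and is zero elsewhere. The direction is obtained from the primal-dual barrier equations

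$$
(B+D)d-A^Ty=-\nabla b,\qquad Ad=-h. \tag{2.4}
$$

For a fixed $\gamma\in(0,1)$, the vector $\lambda$ and the symmetric matrix $B$ must satisfy

$$
\gamma\mu\le s_i\lambda_i\le\mu/\gamma,\qquad \|B\|_2\le1/\gamma,\qquad B+D+\gamma^{-1}A^TA\succeq\gamma I. \tag{2.5}
$$

The first condition is the multiplier safeguard of [WB06]. The other two hold for $B=I$. For small $\gamma$, they also hold for the exact Hessian of the Lagrangian near a second-order sufficient solution of the barrier problem.

**Algorithm 2.1.** *Line-search barrier method.*

> Choose $\sigma,\tau\in(0,1)$, $\nu\ge1$, and $w$ with $s>0$.
>
> **repeat**
> 1. Choose $\lambda$ and $B$ satisfying (2.5), and solve (2.4).
> 2. While $\nabla b^Td>\frac12\nu\|h\|$, double $\nu$. Set $\pi=\nu\|h\|-\nabla b^Td$.
> 3. Let $\alpha$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that
> $$s+\alpha\Delta s\ge(1-\tau)s,\qquad \alpha\|d\|^2\le1/\gamma,\qquad \phi_\nu(w+\alpha d)\le\phi_\nu(w)-\sigma\alpha\pi .$$
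> 4. Set $w\leftarrow w+\alpha d$.

The parameter $\nu$ affects only the step length, and $\nu^{(k)}$ denotes its value in step 3. The bound on $\alpha\|d\|^2$ is less customary. It ensures that the steps tend to zero whenever the step lengths do.

The iteration is well defined if $A$ has full row rank. Indeed, $B+D$ is positive definite on the null space of $A$, and $h=0$ implies $\nabla b^Td\le-\gamma\|d\|^2$. Hence step 2 terminates with $\pi\ge\frac12\nu\|h\|$. The directional derivative of $\phi_\nu$ along $d$ is $-\pi$, which is negative unless $d=0$.

### 2.2. Related work

An instance of the example in [WB00], also discussed in [SF02], is

$$
\text{minimize}\ \ x\quad\text{subject to}\quad x^2-1\ge0,\quad x-\tfrac12\ge0. \tag{2.6}
$$

For its slack variable reformulation, no sequence (2.3) that starts from $x=-2$, $s=e$ can approach a feasible point [WB00, Thm. 1]. Further analyses of such failures are given in [BSV04] and [BMN04].

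The remedies known to us change the method. Byrd, Gilbert and Nocedal [BGN00] relax the linearized constraints within a trust region, and Liu and Sun [LS04] relax them within a line-search method. Wächter and Biegler [WB06] add a restoration phase. Many methods let a penalty parameter enter the direction [FG98, TWB+03, CG06, DLS18, DMT24]. Liu and Dai [LD18] reformulate the barrier problem, but they also relax its linearization.

Hinder and Ye [HY18] reduce a shift at the same rate as $\mu$, and interleave steps that leave the shift unchanged. They obtain stationarity for a weighted $\ell_\infty$ violation. They also note that other measures can be treated through a reformulation, which has no strictly feasible point.

The three alternatives in Theorem 4.1 are of the kind established in [BGN00]. From that paper we borrow the rescaling of the merit function, the argument that bounds the slack variables, and the slack reset of Section 4.3. What is new, to our knowledge, is that the alternatives are obtained within the class (2.3), on a reformulation that preserves regularity. We also know of no earlier negative result that covers general reformulations.

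## 3. General analysis

In this section Algorithm 2.1 is applied to a problem in standard form, under the following assumption.

**Assumption 3.1.** *The iterates are bounded. There is a closed set $\Omega$ that contains $w^{(k)}+\alpha d^{(k)}$ for all $k$ and all $\alpha\in[0,1]$. The functions $F$ and $h$ are twice continuously differentiable near $\Omega$, and $A$ has full row rank on $\Omega$.*

The rank condition does not involve the bounds. It holds for $(P_{sl})$, and so it does not by itself prevent false convergence.

### 3.1. Estimates for the search directions

At an iterate, let $\|u\|_s^2=\|u\|^2+\|S^{-1}u_s\|^2$, where $u_s$ is the $s$ block of $u$. By (2.5), for all $u$ and $u'$,

$$
|\nabla b^Tu|\le C\|u\|_s,\qquad |u^T(B+D)u'|\le C\|u\|_s\|u'\|_s. \tag{3.1}
$$

**Lemma 3.1.** *Let Assumption 3.1 hold. At every iterate,*

$$
\kappa\|d\|_s^2+\nabla b^Td\le C\|h\|^2-y^Th. \tag{3.2}
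$$

*Moreover, every regular limit point has a neighborhood in which the iterates satisfy*

$$
\|d\|_s\le C,\qquad \nabla b^Td\le C\|h\|-\kappa\|d\|_s^2,\qquad \alpha\ge\kappa\min\{1,\pi/\nu\}. \tag{3.3}
$$

**Proof.** Put $\xi=d^T(B+D)d+\gamma^{-1}\|h\|^2$. By (2.5), $\gamma\|d\|^2\le\xi$ and

$$
\gamma\mu\|S^{-1}\Delta s\|^2\le d^TDd\le\xi+\|d\|^2/\gamma .
$$

Hence $\kappa\|d\|_s^2\le\xi$. Since (2.4) gives $d^T(B+D)d+\nabla b^Td=-y^Th$, inequality (3.2) follows.

Let $\bar w$ be a regular limit point. Near $\bar w$, the equation $Au=-h$ has a solution with $\|u\|\le C\|h\|$ that vanishes in the components where $\bar s_i=0$. The other components of $s$ are bounded away from zero there, so $\|u\|_s\le C\|h\|$. By (2.4) and (3.1),

$$
-y^Th=u^T\big((B+D)d+\nabla b\big)\le C\|h\|(1+\|d\|_s).
$$

Inserting this in (3.2) gives first $\|d\|_s\le C$, and then the second estimate in (3.3).

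Since $\|d\|_s\le C$, the first two conditions of step 3 hold for all $\alpha\le\kappa$. For such $\alpha$, with $\kappa$ small enough, Taylor's theorem gives

$$
\phi_\nu(w+\alpha d)\le\phi_\nu(w)-\alpha\pi+C\nu\alpha^2 .
$$

The third condition therefore holds if also $\alpha\le(1-\sigma)\pi/(C\nu)$. This proves the last estimate. ∎

### 3.2. Classification of the limit points

**Theorem 3.1.** *Under Assumption 3.1, one of the following holds.*

1. *Every limit point satisfies $s>0$, $h=0$, and $\nabla b=A^Ty$ for some $y$.*
2. *Some limit point satisfies $h=0$ and is not regular.*
3. *No limit point is regular, $\liminf\|h^{(k)}\|>0$, and $w^{(k+1)}-w^{(k)}\to0$.*

**Proof.** Choose $\beta$ such that $b^{(k)}+\beta\ge0$ for all $k$, and let

$$
\psi^{(k)}=(b^{(k)}+\beta)/\nu^{(k)}+\|h^{(k)}\|.
$$

Since $\nu$ never decreases, step 3 gives

$$
0\le\psi^{(k+1)}\le\psi^{(k)}-\sigma\alpha^{(k)}\pi^{(k)}/\nu^{(k)}. \tag{3.4}
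$$

Thus $\sum_k\alpha\pi/\nu<\infty$. By (3.3), $\pi/\nu\to0$ along any subsequence that converges to a regular point. As $\pi/\nu\ge\frac12\|h\|$, every regular limit point has $h=0$.

Suppose that $\nu$ is bounded. Then $b^{(k)}$ is bounded above, so $s$ is bounded away from zero and all limit points are regular. Hence $\pi\to0$ and $h\to0$, which gives $\nabla b^Td\to0$. By (3.3), $d\to0$, and (2.4) yields the first alternative.

Suppose instead that $\nu\to\infty$ and that the second alternative fails. The limit points that are not regular form a compact set, on which $\|h\|\ge3\rho$ for some $\rho>0$. Therefore $\|h^{(k)}\|\notin[\rho,2\rho]$ for large $k$.

The limit points with $h=0$ form a compact set of regular points. It follows that (3.3) holds, with common constants, for all large $k$ with $\|h^{(k)}\|<\rho$. At such an iteration $\nu$ is not increased, since it already exceeds $2C$. Also, $\|d\|_s\le C$ implies $b(w+\alpha d)\ge b(w)-C$. The decrease of $\phi_\nu$ then gives

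$$
\|h(w+\alpha d)\|\le\|h(w)\|+C/\nu<2\rho, \tag{3.5}
$$

and so $\|h^{(k+1)}\|<\rho$. By induction $\nu$ would remain constant, which is a contradiction.

Hence $\|h^{(k)}\|>2\rho$ for large $k$, and no limit point is regular. Finally, (3.4) gives $\alpha\to0$, and $\|\alpha d\|^2\le\alpha/\gamma$ by step 3. ∎

## 4. Specialization to the rotated slack reformulation

We now take $w=(x,s,V)$ and

$$
r=c(x)-s,\qquad h=(Ur,\ V^TV-I).
$$

The second block of $h$ takes values in the space of symmetric matrices. Accordingly, multipliers have the form $y=(y_1,Y)$ with $Y$ symmetric. We let $\Omega=\{w:V^TV\succeq I\}$.

### 4.1. Regular points and jamming points

**Lemma 4.1.** *Let $w\in\Omega$ with $s\ge0$.*

*(a) If $Ad=-h$, then $w+\alpha d\in\Omega$ for all $\alpha\in[0,1]$.*

*(b) The $V$ block of $A^Ty$ vanishes if and only if $Y=0$ and the vectors $U^Ty_1$ and $r$ are linearly dependent. Moreover, $A$ has full row rank.*

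*(c) If $r=0$, then $w$ is regular if and only if the active constraints of $(P)$ have linearly independent gradients at $x$. If $r\ne0$, then $w$ fails to be regular if and only if $J^Tr=0$ and $Sr=0$.*

*(d) The point $w$ is a jamming point if and only if $x$ is an infeasible stationary point and $s=\max\{c(x),0\}$.*

**Proof.** The linearization gives $V^T\Delta V+\Delta V^TV=I-V^TV$. Hence

$$
(V+\alpha\Delta V)^T(V+\alpha\Delta V)-I=(1-\alpha)(V^TV-I)+\alpha^2\Delta V^T\Delta V\succeq0,
$$

which is (a).

Write $V=UW$ with $W$ symmetric positive definite. Every variation of $V$ has the form $XV+UZ$, with $X$ skew-symmetric and $Z$ symmetric. Along $XV$, the derivative of $U$ is $XU$ and that of $V^TV$ is zero. Along $UZ$, the derivative of $U$ is zero and that of $V^TV$ is $WZ+ZW$, which ranges over all symmetric matrices.

Thus the $V$ block of $A^Ty$ vanishes exactly when $Y=0$ and $y_1^TXUr=0$ for all skew-symmetric $X$. The latter means that $y_1$ and $Ur$ are dependent. The $x$ and $s$ blocks of $A^Ty$ are $J^TU^Ty_1$ and $-U^Ty_1$, so $A^Ty=0$ forces $y=0$. This proves (b), whatever the sign of $s$.

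By (b), a dependence between the rows of $A$ and the active bounds amounts to a nonzero vector $\zeta=U^Ty_1$ such that $J^T\zeta=0$, $S\zeta=0$, and $\zeta$ and $r$ are dependent. This gives (c).

For such a vector, $y^Th=\zeta^Tr$. Hence (2.2) holds exactly when $r\ne0$, $r\le0$, $Sr=0$ and $J^Tr=0$. Since $c=s+r$ and $s\ge0$, the two middle conditions say that $r=-c^-$. This gives (d). ∎

Part (a) uses the convexity of a residual, as the argument of [WB00] does. Here it keeps all trial points in the region where $U$ is smooth. The next result shows that the rotation does no harm at feasible points.

**Proposition 4.1.** *The feasible points of $(P_{rs})$ are the triples $(x,c(x),V)$ with $x$ feasible for $(P)$ and $V$ orthogonal. If such a triple is a KKT point, then $x$ is a KKT point of $(P)$. If $x$ is a KKT point of $(P)$, then $(x,c(x),I)$ is a KKT point with the same inequality multipliers, and it inherits linear independence, strict complementarity and second-order sufficiency from $x$. The same correspondence holds between the barrier problems.*

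**Proof.** The first statement is clear. At a feasible point, the linearized constraints say that $\Delta s=J\Delta x$ and that $\Delta V$ is tangent to the orthogonal group. With $\lambda=U^Ty_1$, the $x$ and $s$ blocks of the optimality conditions are those of $(P_{sl})$. At $V=I$, the $V$ block holds with $Y=0$.

Since $r=0$, the Hessian of the Lagrangian at this point reduces on the linearized constraints to

$$
\Delta x^T\nabla^2(f-\lambda^Tc)\Delta x+\|\Delta V\|_F^2 .
$$

Linear independence follows from Lemma 4.1(c). The barrier terms are the same as for $(P_{sl})$. ∎

### 4.2. Absence of false convergence

Lemma 4.1 does not yet settle the matter. The auxiliary variables might diverge, and part (c) allows nonregular points at which $r$ has positive components. We must show that neither obstructs the method. Let

$$
\mathcal R=\{\,r=c(x)-s:\ x\in\mathbb R^n,\ s\ge0,\ J(x)^Tr=0,\ Sr=0\,\}.
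$$

**Theorem 4.1.** *Apply Algorithm 2.1 to $(P_{rs})$, starting from any $x$, any $s>0$, and $V=I$. Assume either that $\{x^{(k)}\}$ converges, or that $\{x^{(k)}\}$ is bounded and $\mathcal R$ is at most countable. Then $\{w^{(k)}\}$ is bounded, and one of the following holds.*

1. *Every limit point of $\{x^{(k)}\}$ is strictly feasible and stationary for $f-\mu\sum_i\ln c_i$.*
2. *Some limit point is feasible for $(P)$, and its active gradients are linearly dependent.*
3. *Every limit point is an infeasible stationary point.*

*If the first two alternatives fail, then $c^-(x^{(k)})$ has a limit $p\ne0$, and the Newton multiplier estimates $\hat\lambda=S^{-1}(\mu e-\Lambda\Delta s)$ satisfy*

$$
\|\hat\lambda^{(k)}\|\to\infty,\qquad \hat\lambda^{(k)}/\|\hat\lambda^{(k)}\|\to p/\|p\| .
$$

**Proof.** We first bound the auxiliary variables. Let $M_k=\max_{j\le k}\|s^{(j)}\|$. Since $\{x^{(k)}\}$ is bounded, a number of the form $\beta=C+m\mu\ln(1+M_k)$ satisfies $b^{(j)}+\beta\ge0$ for $j\le k$. With this $\beta$, the argument for (3.4) shows that $\psi^{(j)}$ is nonincreasing for $j\le k$. Hence

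$$
\|h^{(j)}\|\le\psi^{(0)}\le C+m\mu\ln(1+M_k),\qquad j\le k .
$$

As $\|s\|\le C+\|r\|\le C+\|h\|$, we obtain $M_k\le C+m\mu\ln(1+M_k)$. Therefore $s$ is bounded, and then so are $h$ and $V$. By Lemma 4.1, Assumption 3.1 holds.

The first two alternatives of Theorem 3.1 give the first two alternatives here, by Proposition 4.1 and Lemma 4.1(c). Consider the third. If some limit point has $r=0$, Lemma 4.1(c) again gives alternative 2. Otherwise the same lemma gives

$$
\liminf\|r^{(k)}\|>0,\qquad J^Tr\to0,\qquad Sr\to0. \tag{4.1}
$$

The limit points of $\{r^{(k)}\}$ then belong to $\mathcal R$. If $x^{(k)}\to x^*$, there are only finitely many of them, because the $i$th component of each is $0$ or $c_i(x^*)$. Under either hypothesis they form an at most countable set. This set is connected, since $\{r^{(k)}\}$ is bounded and $r^{(k+1)}-r^{(k)}\to0$. Hence $r^{(k)}\to\bar r\ne0$.

It remains to show that $\bar r\le0$. Differentiating the identity $\|Ur\|^2=\|r\|^2$ along $d$, and using $Ad=-h$, gives $r^T(J\Delta x-\Delta s)=-\|r\|^2$. Therefore

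$$
\|r\|^2\le(\|J^Tr\|+\|Sr\|)\,\|d\|_s ,
$$

and (4.1) implies $\|d\|_s\to\infty$. By (3.1) and (3.2), $-y^Th\ge\kappa\|d\|_s^2$ for large $k$. Thus

$$
y^Th<0\ \text{ for large }k,\qquad \|y\|\to\infty,\qquad \|d\|/\|y\|\to0. \tag{4.2}
$$

The $V$ block of (2.4) reads $(A^Ty)_V=(Bd)_V+V-I$, and its right-hand side is $o(\|y\|)$. By Lemma 4.1(b), every limit point $(\bar w,\bar y)$ of $(w,y/\|y\|)$ has $\bar Y=0$ and $\bar U^T\bar y_1=\pm\bar r/\|\bar r\|$. The first relation in (4.2) selects the minus sign.

The $s$ block of (2.4) reads $\hat\lambda=U^Ty_1+(Bd)_s$. Consequently,

$$
\hat\lambda^{(k)}/\|y^{(k)}\|\to-\bar r/\|\bar r\|. \tag{4.3}
$$

Suppose that $\bar r_i>0$. Then $\hat\lambda_i<0$ for all large $k$, and the definition of $\hat\lambda$ gives $\Delta s_i>0$. So $s_i$ is eventually increasing. But (4.1) gives $s_i\to0$, a contradiction.

Hence $\bar r\le0$. By (4.1), every limit point $\bar x$ satisfies $c^-(\bar x)=-\bar r$ and $J(\bar x)^T\bar r=0$. This is alternative 3, and (4.3) gives the last statement with $p=-\bar r$. ∎

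The countability hypothesis is needed only for nonconvergent sequences, and it is mild. For each $r\in\mathcal R$ there are an index set $\mathcal A$ and a stationary point $x$ of $\|c_{\mathcal A}\|^2$ such that $r_{\mathcal A}=c_{\mathcal A}(x)$ and $r$ vanishes outside $\mathcal A$. Thus $\mathcal R$ is finite if $c$ is affine, or if $c$ is polynomial and $n=1$.

For any polynomial $c$, the set $\mathcal R$ is also finite after almost every perturbation of the constant terms. To see this, stratify the semialgebraic set $\{(z,\eta):z=c_{\mathcal A}(x),\ J_{\mathcal A}(x)^T\eta=0\text{ for some }x\}$ so that $x$ can be chosen smoothly on each stratum. The form $\eta^Tdz$ vanishes on the strata, so they are isotropic and have dimension at most $|\mathcal A|$. Almost every fiber of the map $(z,\eta)\mapsto\eta-z$ is therefore finite.

We now return to the example.

**Corollary 4.1.** *Apply Algorithm 2.1 to the rotated slack reformulation of (2.6), starting from any $x$, any $s>0$, and $V=I$. If $\{x^{(k)}\}$ is bounded, it converges to the minimizer of the barrier function.*

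**Proof.** The feasible set is $[1,\infty)$, the active gradient at $x=1$ is nonzero, and $\mathcal R$ is finite. For $x\le-1$ we have $\theta'=x-\frac12<0$. On $[-1,\frac12]$,

$$
\theta'=2x^3-x-\tfrac12\le\tfrac{2}{3\sqrt6}-\tfrac12<0 .
$$

On $[\frac12,1)$ we have $\theta'=2x(x^2-1)<0$. Only alternative 1 remains, and the barrier function is strictly convex on $(1,\infty)$. ∎

### 4.3. Elimination of the rotation

The matrix $V$ need not be stored if one is prepared to leave the class (2.3).

**Corollary 4.2.** *Start as in Theorem 4.1, and after each iteration set $V\leftarrow I$ and $s\leftarrow\max\{s,c(x)\}$. If $\{x^{(k)}\}$ is bounded, one of the three alternatives of Theorem 4.1 holds, with no assumption on $\mathcal R$.*

**Proof.** The resets increase neither $b$ nor $\|h\|$. Hence (3.4), the induction based on (3.5), and the bound on the auxiliary variables remain valid. Theorem 3.1 therefore holds, except for the statement that the steps tend to zero. Unless alternative 1 or 2 occurs, we arrive at (4.1). Now $r^{(k)}\le0$ for $k\ge1$, so (4.1) gives alternative 3 directly. ∎

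Suppose that $V=I$ and $B=\operatorname{diag}(H,0,I)$, and write $\hat\lambda=\lambda+\Delta\lambda$. Then (2.4) gives $y_1=\hat\lambda$ and $\Delta V=\frac12(\hat\lambda r^T-r\hat\lambda^T)$. Eliminating $\Delta V$ leaves

$$
\begin{pmatrix}H&0&-J^T\\0&\Lambda&S\\J&-I&\Gamma\end{pmatrix}
\begin{pmatrix}\Delta x\\\Delta s\\\Delta\lambda\end{pmatrix}
=-\begin{pmatrix}g-J^T\lambda\\S\lambda-\mu e\\r+\Gamma\lambda\end{pmatrix},
\qquad \Gamma=\tfrac12\big(\|r\|^2I-rr^T\big).
$$

This is the penalty-barrier system [SF02, (5.1)] with $\mu I$ replaced by $\Gamma$. The regularization acts only orthogonally to the residual, and it vanishes to second order at feasible points. The matrix $\Gamma$ is a rank-one modification of a multiple of the identity.

## 5. Negative results for other reformulations

In the slack and shift reformulations, a feasible $x$ determines the auxiliary variables. In $(P_{rs})$ it does not. We now show that this difference is essential. Throughout this section, $m\ge2$.

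A *scheme* is a pair of twice continuously differentiable maps $G(z,v)$ and $Q(z,v)$, defined for $z\in\mathbb R^m$ and for $v$ in an open set. It turns $(P)$ into a problem (2.1) with

$$
w=(x,v),\qquad h=G(c(x),v),\qquad q=Q(c(x),v).
$$

The objective plays no role below. Let

$$
\mathcal Z=\{(z,v):G=0,\ Q\ge0\},\qquad \mathcal M=\{v:(0,v)\in\mathcal Z\}.
$$

The set $\mathcal M$ describes the freedom left in $v$ when all constraints are active. We use three properties of a scheme.

- It is *exact* if the projection of $\mathcal Z$ on the $z$ space is $\mathbb R^m_+$.
- It is *regular* at $v\in\mathcal M$ if the gradients of the components of $G$ and of the active components of $Q$ are independent at $(0,v)$. This is necessary for preserving linear independence when $c(x)=x$.
- It is *relaxing* at $v\in\mathcal M$ if the linearized active inequalities at $(0,v)$ admit a direction with $\Delta z\not\ge0$. This excludes, for example, leaving $(P)$ unchanged.

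The slack, shift and rotated slack reformulations have all three properties.

### 5.1. A lower bound on the degrees of freedom

The first lemma rests on a sensitivity argument of the type used by Gauvin and Tolle [GT77].

**Lemma 5.1.** *Consider an exact scheme. Let $\mathcal M_0$ be a compact and relatively open subset of $\mathcal M$ with zero $(m-1)$-dimensional Hausdorff measure. Assume that the scheme is regular at every point of $\mathcal M_0$ and relaxing at one of them. Then there are $\eta>0$ and $\bar v\in\mathcal M_0$ with the following property. Arbitrarily close to $(0,\bar v)$ there is a point $(z^*,v^*)$ at which $Q\ge0$ and, for some $y$ and $\zeta$,*

$$
G'^Ty+Q'^T\zeta=(\eta,0),\qquad \zeta\ge0,\qquad \zeta^TQ=0,\qquad y^TG<0. \tag{5.1}
$$

*Moreover, $\eta^Tz^*<0$, and $z^*$ is not parallel to $\eta$.*

**Proof.** For $v\in\mathcal M_0$, the point $(0,v)$ minimizes each coordinate $z_i$ over $\mathcal Z$. By regularity there are unique multipliers such that, at this point,

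$$
(e_i,0)=G'^Ty^i(v)+Q'^T\zeta^i(v),\qquad \zeta^i(v)\ge0,\qquad \zeta^i(v)^TQ=0. \tag{5.2}
$$

Let $L(v)$ be the matrix with rows $y^i(v)^T$. It is locally Lipschitz on $\mathcal M_0$. Indeed, near a given point the multipliers solve a linear system of full column rank, formed from the constraints active at that point.

Let $\Delta$ be a relaxing direction at $v_0\in\mathcal M_0$, and put $a=G'(0,v_0)\Delta$. By (5.2), $L(v_0)a\le\Delta z$, so $L(v_0)a$ has a negative component.

The compact set $\mathcal P=\{L(v)a:v\in\mathcal M_0\}$ has zero $(m-1)$-dimensional measure. Hence the unit vectors parallel to its nonzero elements form a null set on the sphere. The unit vectors $\eta>0$ with $\eta^TL(v_0)a<0$ form a nonempty open subset of the sphere. We choose one that is parallel to no nonzero element of $\mathcal P$. Let

$$
\omega=\min_{p\in\mathcal P}\eta^Tp<0,
$$

and let $v_1\in\mathcal M_0$ be a point where the minimum is attained.

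We use the following consequence of regularity. Let $\varepsilon\to0^+$, and consider points $u$ that tend to $(0,v)$, where $v\in\mathcal M_0$, and that satisfy $Q(u)\ge0$ and $G(u)=\varepsilon a$. By the implicit function theorem, there are points $u'\in\mathcal Z$ with $\|u-u'\|=O(\varepsilon)$ at which the inequalities active at $(0,v)$ have the same values as at $u$. In the same way, $u$ can be found when $u'$ is given. By (5.2), the $z$ parts of these points satisfy

$$
z-z'=\varepsilon L(v)a+o(\varepsilon). \tag{5.3}
$$

Take a compact neighborhood $\mathcal N$ of $\{0\}\times\mathcal M_0$ that contains no other point of $\{0\}\times\mathcal M$. Minimize $\eta^Tz$ over $\mathcal N$ subject to $G=\varepsilon a$ and $Q\ge0$. By (5.3) with $u'=(0,v_1)$, this problem is feasible for small $\varepsilon$, and a minimizer $(z_\varepsilon,v_\varepsilon)$ satisfies

$$
\eta^Tz_\varepsilon\le\varepsilon\omega+o(\varepsilon).
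$$

A subsequence of the minimizers converges to a point of $\mathcal Z$ with $\eta^Tz\le0$. By exactness, this point is $(0,\bar v)$ for some $\bar v\in\mathcal M_0$.

Apply (5.3) along this subsequence. Since $z'\ge0$, $\eta>0$ and $\eta^TL(\bar v)a\ge\omega$, we obtain $\eta^TL(\bar v)a=\omega$ and $z'=o(\varepsilon)$. Thus $z_\varepsilon/\varepsilon\to L(\bar v)a\ne0$. For small $\varepsilon$ it follows that $\eta^Tz_\varepsilon<0$ and that $z_\varepsilon$ is not parallel to $\eta$.

The minimizers are eventually interior to $\mathcal N$ and have independent active gradients. Their multipliers satisfy the first three relations of (5.1), and $y\to L(\bar v)^T\eta$. Hence $y^TG/\varepsilon=y^Ta\to\omega<0$. ∎

The second lemma realizes this configuration in a well-behaved problem.

**Lemma 5.2.** *Let $\eta>0$ and $\eta^Tz^*<0$, with $z^*$ not parallel to $\eta$. There is a matrix $E$, whose columns form a basis of $\eta^\perp$, such that for every $K\ge0$ the function*

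$$
c_0(x)=z^*+Ex+\tfrac12K\|x\|^2\eta,\qquad x\in\mathbb R^{m-1},
$$

*agrees near $x=0$ with the constraint function of a strictly feasible problem $(P)$ that has no infeasible stationary point.*

**Proof.** The vector $(z^*)^-$ is nonzero and not parallel to $\eta$. We can therefore choose $E$ so that its first column has a positive inner product with $(z^*)^-$. Take $\varepsilon>0$ such that $(z^-)^T\partial_1c_0(x)>0$ whenever $\|x\|_\infty\le2\varepsilon$ and $z=c_0(x)+te$ with $0\le t\le\varepsilon$.

Let $\varphi:\mathbb R\to(-2\varepsilon,2\varepsilon)$ be smooth, with $0<\varphi'\le1$ and with $\varphi(t)=t$ for $|t|\le\varepsilon$. Applying $\varphi$ componentwise, define

$$
c(x)=c_0(\varphi(x))+\chi(x_1)e,\qquad \chi(t)=T\max\{t-\varepsilon,0\}^3 .
$$

Where $\chi\le\varepsilon$, the choice of $\varepsilon$ gives $(c^-)^T\partial_1c>0$. Where $\chi>\varepsilon$, we have $\chi'\ge3T^{1/3}\varepsilon^{2/3}$, so that $\partial_1c>0$ if $T$ is large. Hence $\partial_1\theta<0$ at every infeasible point. Finally, $c>0$ when $x_1$ is large. ∎

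**Theorem 5.1.** *Consider an exact scheme that is regular on $\mathcal M$ and relaxing at some point of $\mathcal M$. Assume that $\mathcal M$ is compact and has zero $(m-1)$-dimensional Hausdorff measure. Then there is a strictly feasible problem without infeasible stationary points whose reformulation has a jamming point with $x$ infeasible.*

*On the other hand, there is an exact, regular and relaxing scheme for which $\mathcal M$ is a sphere of dimension $m-1$ and, for every problem, the $x$ part of every jamming point is an infeasible stationary point.*

**Proof.** Apply Lemma 5.1 with $\mathcal M_0=\mathcal M$, and then Lemma 5.2. Since $J(0)^T\eta=E^T\eta=0$, relation (5.1) gives (2.2) at $(x,v)=(0,v^*)$. The point $x=0$ is infeasible because $\eta^Tz^*<0$.

For the second statement, consider the *rotated shift reformulation*

$$
c(x)+t\hat u\ge0,\qquad t=0,\qquad \|u\|^2-1=0,
$$

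where $u\in\mathbb R^m\setminus\{0\}$ and $\hat u=u/\|u\|$. It is exact and regular, and $\mathcal M=\{(t,u):t=0,\ \|u\|=1\}$. At $u=e_1$, the direction with $\Delta t=1$ and $\Delta z=-e_1$ is relaxing.

Let $y_1$ and $y_2$ be the multipliers of the two equalities in (2.2). The $u$ block gives $y_2=0$ and $t(I-\hat u\hat u^T)\zeta=0$. The $t$ block gives $y_1=-\hat u^T\zeta$, so $y^Th<0$ means that $t\hat u^T\zeta>0$. Hence $t\hat u$ is a positive multiple of $\zeta\ge0$. Complementarity gives $c^-=t\hat u\ne0$, and the $x$ block gives $J^Tc^-=0$. ∎

### 5.2. Reformulations with determined auxiliary variables

Theorem 5.1 concerns the existence of jamming points. For schemes in standard form with no free auxiliary variables, we obtain a failure of every method in the class (2.3). This extends the conclusion of [WB00] from $(P_{sl})$ to all such schemes.

**Theorem 5.2.** *Consider an exact scheme in which $Q=s$ is a subvector of $v$. Assume that at some $\bar v\in\mathcal M$ the scheme is regular, $\partial G/\partial v$ is square and nonsingular, and exactly $m$ bounds are active. Then there is a strictly feasible problem without infeasible stationary points, and a nonempty open set of starting points with $s>0$, with the following property. Every sequence (2.3) that starts in this set remains in a compact set on which $x$ is infeasible.*

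**Proof.** The point $\bar v$ is isolated in $\mathcal M$, and the scheme is relaxing there because $Q$ does not depend on $z$. Thus Lemma 5.1 applies with $\mathcal M_0=\{\bar v\}$. Let $\mathcal A$ index the bounds active at $\bar v$. The Jacobian of $(G,s_{\mathcal A})$ is square and nonsingular at $(0,\bar v)$.

For $j\in\mathcal A$, consider the direction $\Delta$ with $G'\Delta=0$ and $\Delta s_{\mathcal A}=e_j$. It is tangent to $\mathcal Z$, so $\Delta z\ge0$. Also $\Delta z\ne0$, since $\partial G/\partial v$ is nonsingular. The multiplier of bound $j$ in the representation of $(\eta,0)$ at $(0,\bar v)$ is therefore $\eta^T\Delta z>0$. Taking $(z^*,v^*)$ close enough to $(0,\bar v)$, we get $\zeta_{\mathcal A}>0$ and $s^*_{\mathcal A}=0$. The other bounds remain inactive, and both Jacobians remain nonsingular.

Take $c$ from Lemma 5.2, and let

$$
w^*=(0,v^*),\qquad \ell(w)=y^Th(w)+\zeta^Ts .
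$$

Then $\nabla\ell(w^*)=0$ and $y^Th(w^*)<0$, and the Jacobian of $(h,s_{\mathcal A})$ is injective at $w^*$.

Since $(\partial G/\partial z)^Ty=\eta$, the Hessian of $y^Th$ at $w^*$ is a matrix independent of $K$, plus $K\|\eta\|^2I$ in the $x$ block. The null space of $A(w^*)$ is independent of $K$ and is a graph over $\Delta x$. We fix $K$ so large that the Hessian is positive definite on this null space.

There is then a ball $\mathcal B$ around $w^*$ such that $y^Th\le-\kappa$ on $\mathcal B$ and, for all $w,w'\in\mathcal B$ and all vectors $\delta$,

$$
\|\delta\|\le C\big(\|A(w)\delta\|+\|\delta_{\mathcal A}\|\big), \tag{5.4}
$$

$$
\|w-w^*\|\le C\big(\|h(w)-h(w^*)\|+\|s_{\mathcal A}\|\big), \tag{5.5}
$$

$$
\delta^T\nabla^2(y^Th)(w')\,\delta\ge\kappa\|\delta\|^2-C\|A(w)\delta\|^2. \tag{5.6}
$$

Here $\delta_{\mathcal A}$ is the part of $\delta$ that corresponds to $s_{\mathcal A}$.

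Consider any sequence (2.3), and put $t_k=\|w^{(k)}-w^*\|$. The constants below do not depend on the sequence. Let $w^{(k)}\in\mathcal B$ and $\delta=\alpha d$. Since $A\delta=-\alpha h$,

$$
-\alpha y^Th^{(k)}+\zeta^Ts^{(k+1)}=\zeta^Ts^{(k)}+\nabla\ell(w^{(k)})^T\delta\le Ct_k(1+\|\delta\|).
$$

Both terms on the left are positive. Together with (5.4) and $\zeta_{\mathcal A}>0$, this gives $\alpha+\|\delta\|\le Ct_k(1+\|\delta\|)$. Hence there is $\bar t>0$ such that $t_k\le\bar t$ implies $\alpha+\|\delta\|\le C_1t_k$ and $w^{(k+1)}\in\mathcal B$.

After $\bar t$ is reduced if necessary, Taylor's theorem and (5.6) give, for such $k$,

$$
y^T(h^{(k+1)}-h^{(k)})\ge\kappa(\alpha+\|\delta\|^2),\qquad \|h^{(k+1)}-h^{(k)}\|\le C(\alpha+\|\delta\|^2).
$$

Suppose that $t_j\le\bar t$ for all $j<k$. Summation gives $\|h^{(k)}-h^{(0)}\|\le Cy^T(h^{(k)}-h^{(0)})$. By (5.5),

$$
\begin{aligned}
t_k&\le C\big(t_0+y^T(h^{(k)}-h^{(0)})+\zeta^Ts^{(k)}\big)\\
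&=C\big(t_0+\ell(w^{(k)})-\ell(w^*)+y^T(h(w^*)-h^{(0)})\big)\le C_2(t_0+t_k^2).
\end{aligned}
$$

We may assume that $(1+C_1)\bar t\le1/(2C_2)$. Since $t_k\le(1+C_1)\bar t$, it follows that $t_k\le2C_2t_0$.

If $t_0$ is small enough, induction gives this bound for all $k$. The iterates then stay in a closed ball around $w^*$ on which $\eta^Tc(x)<0$. ∎

## 6. Summary and discussion

False convergence is not forced by the combination of linearized equality constraints and step length reduction. For a fixed barrier parameter, Algorithm 2.1 has both features, and it cannot converge falsely on $(P_{rs})$. When it converges to an infeasible point, that point is stationary for $\theta$, and the Newton multiplier estimates diverge along the vector of constraint violations. On the other hand, Theorem 5.2 shows that the failure found in [WB00] persists for $m\ge2$ in every nondegenerate standard-form scheme whose auxiliary variables are determined by $x$.

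The results have limitations. They do not exclude convergence to a stationary point of $\theta$ on a feasible problem. The proofs use the safeguards (2.5), so they do not cover the unsafeguarded multiplier iteration of [SF02]. The reformulation is nonconvex even when $(P)$ is convex, and we have made no numerical tests. For the rotated shift reformulation we have located the jamming points, but we have not proved a convergence theorem.

Finally, the bound $m-1$ in Theorem 5.1 is attained with nonlinear inequalities, whereas $(P_{rs})$ has $m(m-1)/2$ degrees of freedom in $\mathcal M$. The two numbers agree for $m=2$. For $m\ge3$, we do not know the smallest dimension of a compact $\mathcal M$ that suffices in standard form.
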